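# ONLINE CONVEX OPTIMISATION WITH PERTURBED CONSTRAINTS AND COMPARATORS OF UNKNOWN BACKLOG

Claude

*Autonomous unpublished manuscript*

# Dynamic Regret with unknown backlog

## 1 Introduction

In online convex optimisation with perturbed constraints, a learner plays $x_t$ in a convex set $C$ and then sees a convex cost $f_t$ and a vector $b_t\in\mathbb R^m$. A fixed map $g$ with convex components defines the constraints $g(x)+b_t\le 0$, which must hold in the long run. The regret against a sequence $z\in C^T$ and the violation are

$$R(z)=\sum_{t=1}^T\big(f_t(x_t)-f_t(z_t)\big),\qquad V(t)=\Big\|\Big[\sum_{s=1}^t\big(g(x_s)+b_s\big)\Big]^+\Big\|_\infty .$$

For known linear dynamics $A$, let $P_A(z)=\sum_t\|z_{t+1}-Az_t\|$, and let $P(z)=\sum_t\|z_{t+1}-z_t\|$. Building on [2], Mittal [1] gives a distributed algorithm under Slater's condition, with regret $O(T^\epsilon(1+P_A)+T^{1-\epsilon})$ and $V(T)=0$. Its comparator must be feasible in every round, although the learner need not be.

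This paper removes that restriction. Define the *backlog*

$$\beta(z)=\max_{j}\max_{I}\sum_{t\in I}\big(g^j(z_t)+b_t^j\big),$$

where $I$ ranges over time intervals, including the empty one. The comparators of [1] have $\beta=0$. Put

$$\Gamma(B,P)=\min\big\{\sqrt{BT},\ B^{3/4}(PT)^{1/4}\big\}.$$

Assume a bounded problem, a known horizon and Slater's condition with a known margin (Section 2), and fix a connected network. Theorem 1 gives one deterministic distributed algorithm with no violation from round $O(\sqrt T)$ on. For **every** $z\in C^T$ simultaneously, it satisfies

$$R(z)=O\Big(\sqrt{T(1+P_A)}+\Gamma(\beta,P)\sqrt{\log T}+\beta\log^2T\Big).$$

The algorithm is not told $\beta$, $P$ or $P_A$. Only the first term is needed if $\beta=0$, or if $A$ is the identity and $\beta\le T^{1/3}$.

Theorem 2 gives lower bounds for identity dynamics. For known bounds $1\le B,P\le T$ on backlog and path length, the minimax value of regret plus violation is $\Theta(\sqrt{TP}+\Gamma(B,P))$. In particular, the threshold $T^{1/3}$ is sharp. For unknown bounds, the factor $\sqrt{\log T}$ cannot be removed.

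For comparators feasible in every round, [3] obtains distributed bounds that are linear in the path length. For one learner, [4] obtains regret $O(\sqrt{T(1+P)})$ with violation of order at least $\sqrt T$ in the bound. That work allows general constraints, needs no Slater point and uses a stricter violation measure.

Feasibility only over the whole horizon can force linear regret or violation [5]. Against fixed comparators feasible over windows of length $K$, [6] obtains regret $O(KT/v+\sqrt T)$ and violation $O(\sqrt{vT})$, for a parameter $v\ge K$. For one resource with a fixed budget and a known window length $K$, [7] proves the rate $\tilde\Theta(T/\sqrt K+\sqrt{KT})$ against comparators that change once per window. This is the rate above at $B=K$, $P=T/K$. At backlog $T^{1/3}$ and bounded path length, a term $\sqrt{\beta T}$ of this kind is $T^{2/3}$, whereas the regret here is $O(\sqrt T)$.

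The closest benchmark I know is that of [8], where given experts keep their cumulative spending near a prescribed plan. Here the budget $-b_t$ is adversarial, and all sequences compete. To my knowledge, the rate $\Gamma$ and adaptation to both of its arguments are new.

## 2 Assumptions

**Bounded set.** $C\subset\mathbb R^d$ is compact and convex, with diameter at most $D$ in a norm $\|\cdot\|$.

**Bounded subgradients and constraints.** On $C$, the subgradients of $f_t$ and $g^j$ have dual norm at most $F$ and $H$. Also $|g^j(x)+b_t^j|\le G$. (In [1], $g^j$ is convex on the whole space, so $H$ exists.)

**Slater's condition.** Some unknown $\hat x\in C$ satisfies $g(\hat x)+b_t\le-\eta\mathbf 1$ for all $t$, where $\eta>0$.

**Bregman function and dynamics.** The function $\psi$ is $\sigma_\psi$-strongly convex and $L_\psi$-smooth on $C$, with Bregman divergence $B_\psi$. The map $A$ satisfies $AC\subseteq C$, $\|A\|\le1$ and $B_\psi(Ax,Ax')\le B_\psi(x,x')$.

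**Information.** The learner knows $T\ge2$ and these constants. Feedback from round $t$ can be used from round $t+\tau$ on, where $1\le\tau\le T$. The adversary may be adaptive.

Rescale so that $D=F=G=1$. Then $\eta\le1$ and $\beta(z)\le T$. Put $\kappa=\sqrt{L_\psi/\sigma_\psi}\ge1$. Constants in $O(\cdot)$ depend only on $m,H,\eta,\kappa$. Write

$$U(z)=\sum_t\|g(z_{t+1})-g(z_t)\|_\infty\le HP(z).$$

## 3 Lemmas and Proofs

### 3.1 Lemma 1

The primal rule combines known devices: dynamic mirror descent [9], a grid of step sizes [10], a chain of two-way mixtures [11], and interleaving to handle delay [12].

*For linear losses with $\|\ell_t\|_*\le M$ and delay $\tau$, there is a deterministic rule such that, for all $z\in C^T$, all $x\in C$ and all intervals $I$,*

$$\sum_{t=1}^T\langle\ell_t,x_t-z_t\rangle\le7\kappa M\sqrt{\tau T(1+P_A(z))},\qquad \sum_{t\in I}\langle\ell_t,x_t-x\rangle\le3\kappa M\sqrt{\tau T}.\tag{1}$$

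Proof:

Run a separate copy on each residue class modulo $\tau$. A copy sees no delay and plays at most $N=\lceil T/\tau\rceil$ rounds. Inside a copy, consider the update

$$x^+=\arg\min_{u\in C}\{\langle\ell,u\rangle+B_\psi(u,x)/\rho\},\qquad x_{\rm next}=A'x^+,$$

where $A'$ is $A^\tau$ or the identity. The usual mirror descent inequality, smoothness and non-expansiveness give

$$\langle\ell,x-z\rangle\le\frac{B_\psi(z,x)-B_\psi(z,x^+)}{\rho}+\frac{\rho M^2}{2\sigma_\psi},$$

$$B_\psi(z_{\rm next},x_{\rm next})\le B_\psi(z,x^+)+L_\psi\|z_{\rm next}-A'z\|.$$

Take $\rho_i=2^i\sqrt{L_\psi\sigma_\psi}/(M\sqrt N)$. On any consecutive rounds of the copy, the regret is then at most

$$\kappa M\sqrt N\big(2^{-i}(\tfrac12+P')+2^{i-1}\big),$$

where $P'$ is the sum of $\|z_{\rm next}-A'z\|$ over those rounds. We have $P'\le N-1$. For $A'=A^\tau$, the triangle inequality also gives $P'\le P_A(z)$.

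Let expert $e_{-1}$ use the identity and $\rho_0$. For $0\le i\le i_{\max}=\lfloor\log_2\sqrt N\rfloor$, let $e_i$ use $A^\tau$ and $\rho_i$. Set $o_{i_{\max}}=e_{i_{\max}}$ and $o_i=\alpha_ie_i+(1-\alpha_i)o_{i+1}$, and play $o_{-1}$.

Update each $\alpha_i\in[0,1]$ by projected gradient descent on the loss of $o_i$, with step $1/(M\sqrt N)$. On any consecutive rounds, $o_i$ then loses at most $M\sqrt N$ more than either input. Hence $o_{-1}$ loses at most $(i+2)M\sqrt N$ more than $e_i$.

Using $e_{-1}$, the regret against a fixed point is at most $2\kappa M\sqrt N$. Using $e_i$ with $2^i\le\sqrt{1+P'}<2^{i+1}$, the regret against $z$ is at most $4.5\kappa M\sqrt{N(1+P')}$. Sum over the copies and use $\tau\sqrt N\le\sqrt{2\tau T}$. ∎

### 3.2 Lemma 2

Fix one constraint and drop its index in Lemmas 2 and 3. The next step estimates the comparator's constraint value from $b$ alone. It uses the intersection of confidence intervals rule of [13].

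Fix an integer $B\in[1,T]$. The *windows* are the lengths $r=B,2B,4B,\dots$ not exceeding $T$. There are $J_B=1+\lfloor\log_2(T/B)\rfloor$ of them. At time $t$, for each window $r\le t$, form the interval with

$$\text{centre}\quad b_t-\frac1r\sum_{s=t-r+1}^tb_s\qquad\text{and radius}\quad\frac{3B}r .$$

Starting from $[-1,1]$, intersect these intervals in order of increasing $r$. Let $v_t$ be the midpoint of the last non-empty intersection.

*Let $0<\mu\le1/(12J_B)$ and $\beta(z)\le B$, and put $\gamma_t=g(z_t)+b_t$. There are $\varepsilon_t\in[0,2]$ with*

$$\sum_t\varepsilon_t\le12B+36\min\{T,\sqrt{BTU(z)}\}\tag{2}$$

*such that $a_t=\gamma_t-2\mu\varepsilon_t$ satisfies, on every interval $I$,*

$$\sum_{t\in I}\big(a_t+\mu|a_t-v_t|\big)\le2B.\tag{3}$$

Proof:

Let $q_0=0$ and $q_t=[q_{t-1}+\gamma_t]^+$, so that $q_t\in[0,B]$. Define the slack $\sigma_t=q_t-q_{t-1}-\gamma_t\ge0$, and write $\sigma(I)=\sum_{t\in I}\sigma_t$. Then

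$$-B-\sigma(I)\le\sum_{t\in I}\gamma_t\le B-\sigma(I).\tag{4}$$

Put $e_t=|\gamma_t-v_t|\le2$. We first find $\varepsilon_t$ satisfying (2) and

$$\sum_{t\in I}(e_t-\varepsilon_t)\le12J_B\big(B+\sigma(I)\big)\quad\text{for all }I.\tag{5}$$

If $\sqrt{BTU}\ge T$, take $\varepsilon_t=2$. Assume now that $\sqrt{BTU}<T$.

Let $U_{t,r}$ be the variation of $g(z_s)$ over the rounds $s\ge1$ in $(t-r,t]$. Say that $r$ *passes* at $t$ if $r\le t$, $\sigma((t-r,t])\le B$ and $rU_{t,r}\le B$. Every shorter window then passes too. The difference between $\gamma_t$ and the centre for $r$ is

$$\frac1r\sum_{s=t-r+1}^t\big(\gamma_s+g(z_t)-g(z_s)\big).$$

By (4), its absolute value is at most $3B/r$ when $r$ passes. In that case $\gamma_t$ lies in all the intervals up to $r$. So $v_t$ lies in the interval for $r$, and $e_t\le6B/r$.

Let $\omega$ be the largest window not exceeding $\min\{T,\sqrt{BT/U}\}$. It exists because $\sqrt{BT/U}>B$. If $\omega$ passes, then $e_t\le6B/\omega$. Otherwise $e_t\le12B/r$ for the shortest failing window $r\le\omega$; for $r=B$ this follows from $e_t\le2$. Considering the three ways to fail, we get, for $t\in I$,

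$$e_t\le\Big(\frac{6B}\omega+12\sum_{r\le\omega}U_{t,r}\Big)+\sum_{r\le\omega}\frac{12}r\Big(B\,\mathbf 1\{(t-r,t]\not\subseteq I\}+\sigma\big((t-r,t]\cap I\big)\Big).$$

Let $\varepsilon_t$ be the minimum of $2$ and the first bracket. Since $e_t\le 2$, the difference $e_t-\varepsilon_t$ is at most the last sum. For each $r$, the indicator is nonzero at most $r$ times, and each slack is counted at most $r$ times. This proves (5). Also

$$\sum_t\varepsilon_t\le6BT/\omega+24\omega U\le12B+36\sqrt{BTU}.$$

Finally, $\mu\le1/2$ gives $a_t+\mu|a_t-v_t|\le\gamma_t+\mu(e_t-\varepsilon_t)$. Adding (4) and $\mu$ times (5) cancels the slack and proves (3). ∎

### 3.3 Lemma 3

Keep $B$ and $\mu$ as above, and let $y_1,y_2,\dots\ge0$ be multipliers. A *plan* of length $t$ is a sequence $(a_s,q_s)_{s\le t}$ with $q_0=0$ and

$$a_s\in[-2,2],\qquad q_s\in[0,2B],\qquad q_s\ge q_{s-1}+a_s+\mu|a_s-v_s|.$$

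For $\zeta,\xi\ge0$ define

$$N_t(\zeta)=\max_{\rm plans}\Big\{\sum_{s\le t}y_sa_s-\zeta q_t\Big\},\qquad \bar N_t(\xi)=\frac1\mu\int_{1-\mu/2}^{1+\mu/2}N_t(\theta\xi)\,d\theta .$$

Thus $N_t(\zeta)$ is the most a plan can earn from the multipliers when its remaining queue is charged at price $\zeta$. The fee $\mu|a_s-v_s|$ will pay for the smoothing in $\bar N_t$.

*(a) On $(0,\infty)$, $\bar N_t$ is $C^1$ and piecewise $C^2$, with $-2B\le\bar N_t'\le0$ and $\bar N_t''(\xi)\le3B/(\mu\xi)$.*

*(b) For all $\xi\ge0$, $\ -2\mu y_t\le\bar N_t(\xi)-\bar N_{t-1}(\xi)\le4|\xi-y_t|$.*

*(c) If $\beta(z)\le B$, then $\bar N_T(0)\ge\sum_ty_t(\gamma_t-2\mu\varepsilon_t)$.*

Proof:

Any plan can be extended by $a_t=-2\mu$ and $q_t=q_{t-1}$, because $|v_t|\le1$. So the plans form a non-empty polytope, and the lower bound in (b) holds.

(a) $N_t$ is convex and piecewise linear, with slopes in $[-2B,0]$. It is therefore an affine function plus finitely many hinges $\alpha_i(\zeta-\zeta_i)^+$, with $\alpha_i\ge0$ and $\sum_i\alpha_i\le2B$. The average of $(\theta\xi-\zeta_i)^+$ over $\theta$ is $C^1$. Its second derivative is $\theta_i^2/(\mu\xi)$ when $\theta_i=\zeta_i/\xi$ lies in the range of integration, and zero otherwise. Now use $2(1+\mu/2)^2\le3$. The slope bound holds because $\theta$ has mean $1$.

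(b) For any plan, $|a_t-v_t|\le3$, and so

$$y_ta_t-\zeta(q_t-q_{t-1})\le(y_t-\zeta)a_t-\mu\zeta|a_t-v_t|\le(y_t-\zeta)v_t+3\big[|y_t-\zeta|-\mu\zeta\big]^+ .$$

The right side does not depend on the plan, so it bounds $N_t(\zeta)-N_{t-1}(\zeta)$. For $\zeta=\theta\xi$ we have $|\zeta-\xi|\le\mu\xi/2\le\mu\zeta$, so the positive part is at most $|y_t-\xi|$. The first term averages to $(y_t-\xi)v_t\le|y_t-\xi|$.

(c) Take $a_t$ from Lemma 2 and $q_t=[q_{t-1}+a_t+\mu|a_t-v_t|]^+$. By (3), this is a plan. ∎

### 3.4 Lemma 4

The dual update guards against several backlogs at once. A *family* is a finite set of triples $(B_k,w_k,\pi_k)$ such that $B_k\in[1,T]$ is an integer,

$$w_k\ge\underline w(B_k):=B_k\max\{12J_{B_k},\,8/\eta\},\qquad 0<\pi_k\le1,$$

and some $\pi_k$ equals $1$. Set

$$\mu_k=\frac{B_k}{w_k},\qquad S=\max\Big\{\sqrt{\tau T},\ \sum_k\pi_kw_k\Big\},\qquad\Lambda=\frac{24m}\eta,\qquad W_k=18m\Lambda w_k,$$

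$$M=1+m\Lambda H,\qquad Q^*=60\kappa(1+H)mS,\qquad t_*=\lceil2Q^*/\eta\rceil .$$

Following [16] and [1], tighten the constraints. Let $\delta_t=\eta/2$ for $t\le t_*$ and $\delta_t=0$ afterwards, and put $p_t=g(x_t)+b_t+\delta_t\mathbf 1$.

Let $\bar N^j_{k,t}$ be the function of Lemma 3 for constraint $j$ and parameters $(B_k,\mu_k)$. Let $\chi(u)=u(1+\ln(\Lambda/u))$, which increases from $\chi(0)=0$ to $\chi(\Lambda)=\Lambda$. For $\xi\in[0,\Lambda]^m$ define

$$h_{k,t}(\xi)=\sum_{j=1}^m\big(\bar N^j_{k,t}(\xi^j)+6w_k\chi(\xi^j)\big),$$

$$\Phi_t(\xi)=\min_{\nu\in\mathbb R}\Big\{\nu+\sum_k\pi_kW_k\,e^{(h_{k,t}(\xi)-\nu)/W_k}\Big\},$$

$$\Psi_t(\xi)=\sum_{s\le t}\langle\xi-y_s,p_s\rangle+\Phi_t(\xi)-\frac S{2\Lambda}\|\xi\|_2^2 .$$

Here $\Phi_t$ is the soft maximum associated with the multi-scale entropy of [14]. The dual update, and the loss passed to Lemma 1, are

$$y_t=\arg\max_{\xi\in[0,\Lambda]^m}\Psi_{t-1}(\xi),\qquad \ell_t=\nabla f_t(x_t)+\sum_jy_t^j\nabla g^j(x_t),\tag{6}$$

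where $\nabla$ denotes a subgradient. Note that $\|\ell_t\|_*\le M$.

*For these updates, $0\le\Phi_0\le26m\Lambda S$, and*

$$\max\Psi_{t_1}\le\max\Psi_{t_0}+18m\Lambda S\qquad(0\le t_0\le t_1\le T).\tag{7}$$

Proof:

$\Phi_t$ is nondecreasing in each $h_{k,t}$, and adding a constant to all of them adds that constant to $\Phi_t$. Keeping one term of the sum and minimising over $\nu$ gives

$$\Phi_t\ge h_{k,t}-W_k\ln(1/\pi_k).\tag{8}$$

At time zero, $0\le h_{k,0}\le W_k/3$. So (8) with $\pi_k=1$ gives $\Phi_0\ge0$, and $\nu=0$ gives $\Phi_0\le18e^{1/3}m\Lambda S\le 26m\Lambda S$.

Next we show that $\Phi_t$ is concave. Let $\phi_j$ be the $j$th summand of $h_{k,t}$. By Lemma 3(a) and $2B_k\le w_k$,

$$\phi_j''(u)\le-3w_k/u,\qquad|\phi_j'(u)|\le6w_k\big(1+\ln(\Lambda/u)\big).$$

Since $u(1+\ln(\Lambda/u))^2\le4\Lambda/e$ on $(0,\Lambda]$, we get $\sum_j(\phi_j')^2/|\phi_j''|\le W_k$. By Cauchy–Schwarz, for every direction $d$,

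$$\Big(\sum_j\phi_j'd_j\Big)^2\le-W_k\sum_j\phi_j''d_j^2 .$$

Thus $e^{h_{k,t}/W_k}$ is concave in the interior of the box, and on the whole box by continuity. So $\Phi_t$ is a minimum of concave functions, and $\Psi_t$ is $(S/\Lambda)$-strongly concave.

By Lemma 3(b) and $\|p_t\|_\infty\le2$,

$$\Psi_t(\xi)\le\Psi_{t-1}(\xi)+6\|\xi-y_t\|_1\le\Psi_{t-1}(y_t)-\frac S{2\Lambda}\|\xi-y_t\|_2^2+6\sqrt m\,\|\xi-y_t\|_2 .$$

The maximum therefore grows by at most $18m\Lambda/S$ per round. Since $T\le S^2$, (7) follows. ∎

### 3.5 Lemma 5

*For every member $k$ of the family and every $z$ with $\beta(z)\le B_k$,*

$$\boxed{R(z)=O\Big(\sqrt{\tau T(1+P_A(z))}+S+w_k\ln\frac e{\pi_k}+\frac{B_k}{w_k}\min\big\{T,\sqrt{B_kTU(z)}\big\}\Big)}\tag{9}$$

Proof:

By convexity,

$$R(z)\le\sum_t\langle\ell_t,x_t-z_t\rangle+\sum_t\langle y_t,g(z_t)+b_t-p_t\rangle+m\Lambda\sum_t\delta_t .$$

Lemma 1 bounds the first sum, and $\sum_t\delta_t\le Q^*+1=O(S)$.

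Lemma 4 gives $\Psi_T(0)\le44m\Lambda S$. Together with (8), this yields

$$\sum_j\bar N^j_{k,T}(0)-\sum_t\langle y_t,p_t\rangle\le44m\Lambda S+W_k\ln(1/\pi_k).$$

By Lemma 3(c) and (2), the second sum is therefore at most

$$44m\Lambda S+W_k\ln(1/\pi_k)+2m\Lambda\mu_k\big(12B_k+36\min\{T,\sqrt{B_kTU(z)}\}\big).$$

Since $\mu_kB_k\le w_k$, this proves (9). ∎

### 3.6 Lemma 6

Using interval regret against a Slater point to control the constraints is an idea from [15].

*The updates (6) satisfy*

$$\boxed{V(t)\le Q^*\ \text{ for all }t,\qquad V(t)=0\ \text{ for }t_*\le t\le T}\tag{10}$$

Proof:

Let $Q_t=\sum_{s\le t}p_s$. Since $\sum_{s\le t_*}\delta_s\ge Q^*$, it suffices to show that $\bar Q:=\max_{t,j}Q_t^j\le Q^*$. Assume that $\bar Q>0$ is attained at $(t_1,j)$. Let $\xi^*$ have coordinate $j$ equal to $\Lambda$ and the others zero.

Let $t_0<t_1$ be the largest index with $\|y_{t_0+1}\|_1\le4/\eta$, and take $t_0=0$ if there is none. Write $y^0=y_{t_0+1}$, $I=(t_0,t_1]$ and $Y=\sum_{t\in I}\|y_t\|_1$.

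Convexity and Slater's condition give

$$\langle\ell_t,x_t-\hat x\rangle\ge-1+\langle y_t,p_t\rangle+\tfrac\eta2\|y_t\|_1 .$$

In every round of $I$ except possibly the first, $\frac\eta4\|y_t\|_1>1$. So (1) gives

$$\sum_{t\in I}\langle y_t,p_t\rangle+\tfrac\eta4Y\le3\kappa MS+1 .$$

By Lemma 3(b) and $\mu_k\le\eta/8$, we have $\Phi_{t_1}(\xi^*)\ge\Phi_{t_0}(\xi^*)-\frac\eta4Y$. By (7), we have $\Psi_{t_1}(\xi^*)\le\Psi_{t_0}(y^0)+18m\Lambda S$. These three inequalities give

$$\Lambda\bar Q\le\langle y^0,Q_{t_0}\rangle+\Phi_{t_0}(y^0)-\Phi_{t_0}(\xi^*)+3\kappa MS+19m\Lambda S.\tag{11}$$

If $t_0=0$, the first three terms on the right total at most $26m\Lambda S$.

Otherwise $\|y^0\|_1\le\Lambda/(6m)$, so the first term is at most $\Lambda\bar Q/6$. From $\chi(u)\le2\sqrt{\Lambda u}$ and Cauchy–Schwarz, the values of $\chi$ at the coordinates of $y^0$ sum to at most $2\Lambda/\sqrt6$. Lemma 3(a) then gives, for every $k$,

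$$h_{k,t_0}(y^0)\le h_{k,t_0}(0)+5w_k\Lambda\le h_{k,t_0}(0)+(6w_k-2B_k)\Lambda\le h_{k,t_0}(\xi^*).$$

Hence $\Phi_{t_0}(y^0)\le\Phi_{t_0}(\xi^*)$.

In both cases, (11) and $M\le m\Lambda(1+H)$ yield $\frac56\bar Q\le(3\kappa(1+H)+45)mS$. Thus $\bar Q\le Q^*$. ∎

### 3.7 Remark

The following *standard family* uses no information about the comparator. Put $B_*=\lceil T^{1/3}\rceil$ and $w_*=\max\{\sqrt{\tau T},\underline w(1),\underline w(B_*)\}$. The family contains $(1,w_*,1)$, $(B_*,w_*,1)$ and the grid

$$B=\min\{2^i,T\},\qquad w=2^{i'}\underline w(B),\qquad\pi=\frac1{w\,(1+\lceil\log_2T\rceil)^2},\qquad0\le i,i'\le\lceil\log_2T\rceil .$$

For this family, $S=O(\sqrt{\tau T})$, and $\ln(e/\pi_k)=O(\log T)$ for every $k$.

# Distributed Case with No Constraint Violation

## 1 Introduction

Now $n$ agents sit on a fixed connected graph of diameter $\Delta$. Agent $i$ holds only $f_{i,t}$, $g_i$ and $b_{i,t}$, whose averages are $f_t$, $g$ and $b_t$. The subgradient bounds hold for each agent. The other assumptions are needed only for the averages. Neighbours exchange one message after each round.

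As in [1], the regret charges $\frac1n\sum_if_t(x_{i,t})$, and the violation sums $\frac1n\sum_i(g_i(x_{i,t})+b_{i,t})$. Put $\tau=4\Delta+1$ and assume $\tau\le T$.

## 2 Analysis

Fix a breadth-first spanning tree. Summing towards its root and broadcasting back computes an exact average in at most $2\Delta$ exchanges. The averages for successive rounds can be pipelined.

> **Algorithm 1: Distributed optimisation with unknown backlog**
>
> **Input:** $C,\psi,A,T$, the constants, a family, and a common starting point
>
> **for** $t=1,\dots,T$, each agent $i$ **does**
>
> 1. Play the point $x_t$ given by Lemma 1 from $\ell_1,\dots,\ell_{t-\tau}$.
> 2. Start averaging $g_i(x_t)$ and $b_{i,t}$ on the tree.
> 3. When those averages arrive, compute $y_t$ by (6) and form $\Psi_t$.
> 4. Then average $\nabla f_{i,t}(x_t)+\sum_jy_t^j\nabla g_i^j(x_t)$ on the tree to obtain $\ell_t$.

### 2.1 Theorem 1

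*Under the assumptions above, Algorithm 1 with the standard family has $V(t)=O(\sqrt{\tau T})$ for all $t$, and $V(t)=0$ for $t_*\le t\le T$, where $t_*=O(\sqrt{\tau T})$. For every $z\in C^T$,*

$$\boxed{R(z)=O\Big(\sqrt{\tau T(1+P_A(z))}+\Gamma\big(\beta(z),P(z)\big)\sqrt{\log T}+\beta(z)\log^2T\Big)}\tag{12}$$

*The same run has $R(z)=O\big(\sqrt{\tau T(1+P_A(z))}\big)$ in each of these cases:*

*(i) $\beta(z)\le1$;*

*(ii) $A$ is the identity and $\beta(z)\le T^{1/3}$.*

*If $A$ is the identity, and an integer $B\in[1,T]$ and $P\ge1$ are given, then a family with one member achieves*

$$\boxed{R(z)+V(T)=O\big(\sqrt{\tau TP}+\Gamma(B,P)\big)\quad\text{whenever }\beta(z)\le B,\ P(z)\le P}\tag{13}$$

Proof:

The two averages take at most $4\Delta$ exchanges, so $\ell_t$ is available before round $t+\tau$. All agents compute the same $x_t$ and $y_t$. Lemmas 5 and 6 therefore apply, and Lemma 6 gives the claims about violation.

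For (i), use $(1,w_*,1)$ in (9). The last term is at most $T/w_*\le\sqrt T$.

For (ii), use $(B_*,w_*,1)$. The last term is at most $B_*^{3/2}\sqrt{U(z)}=O(\sqrt{TP(z)})$.

For (12), case (i) lets us assume $\beta=\beta(z)>1$. Choose a grid value $B_k\in[\beta,2\beta]$, and put

$$X=B_k\min\{T,\sqrt{B_kTU(z)}\}=O\big(\Gamma(\beta,P(z))^2\big).$$

Since $X\le T^2$, there is a least grid value $w_k\ge\sqrt{X/\ln T}$ for this $B_k$. It satisfies $w_k\le\underline w(B_k)+2\sqrt{X/\ln T}$. The last two terms of (9) are then $O(\beta\log^2T+\sqrt{X\log T})$.

For (13), take the single member $(B,\max\{\underline w(B),\Gamma(B,P)\},1)$. As $P\ge1$,

$$\underline w(B)=O\big(B(T/B)^{1/4}\big)=O(\Gamma(B,P)).$$

Now (9) and (10) give the bound. ∎

### 2.2 Remark

Case (i) covers the comparators of [1] and replaces the linear dependence on $P_A$ by a square root. The bound in [1] is stated with weights $t^\epsilon$ on the moves, which helps when the moves come early. For fixed $\tau$, that form is also obtained by placing mirror descent with steps $t^{-\epsilon}$ at the head of the chain in Lemma 1. This changes only the constants.

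Each link carries $2m+d$ numbers per round in each direction. Local computation is heavier than in [1]. The dual step maximises a concave function of $m$ variables, built from parametric linear programs of size $O(t)$, and is assumed to be solved exactly. I do not claim that the dependence on $\tau$ or the term $\beta\log^2T$ is optimal.

# Lower Bounds

## 1 Introduction

Take $C=[-1,1]$ and identity dynamics. Give every agent $g_i(x)=-x$, the perturbation $b_t\in\{0,-1\}$ and the cost $f_t(x)=c_tx$ with $|c_t|\le1$. Slater's condition holds with $\hat x=1$ and $\eta=1$. Regret and violation depend only on the agents' average action, again written $x_t$.

The bounds below hold for randomised algorithms on any network. Random walk prices are taken from the lower bound in [7]. Here the comparator's amplitude is scaled to meet both limits $B$ and $P$.

## 2 Lemmas and Proofs

### 2.1 Lemma 7

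Let $1\le B,P\le T$, and put

$$K_0=\min\{T/B,\sqrt{PT/B}\},\qquad K=\max\{1,\lfloor K_0/2\rfloor\}.$$

Then $K_0/4\le K\le K_0$, $2K\le T$ and $\Gamma(B,P)=B\sqrt{K_0}$.

For an integer $r\ge2$, let $Z_0=0,Z_1,\dots,Z_K$ be a simple random walk stopped at $\pm r$. Form $K$ blocks of $2N$ rounds, where $N=\lfloor T/(2K)\rfloor$. Set $b_t=0$. In block $k$, set $c_t=\frac12+\frac{Z_{k-1}}{2r}$ in the first half and $c_t=\frac12+\frac{Z_k}{2r}$ in the second. Any remaining rounds keep the last price. Let $K^+$ be the number of upward steps.

*Every algorithm satisfies $\mathbb E[\sum_tc_tx_t+V(T)]\ge0$. For every realisation, some comparator with $\beta(z)\le B$, $P(z)\le P$ and no violation at any time has total cost $-BK^+/(32r)$.*

Proof:

The prices form a martingale in $[0,1]$, and $x_t$ depends only on the past. Hence

$$\mathbb E\sum_tc_tx_t=\mathbb E\Big[c_T\sum_tx_t\Big]\ge-\mathbb EV(T).$$

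Let $a=B/(16N)$. Since $N\ge T/(4K)$, we have $a\le1$. In each block with an upward step, let $z_t=a$ in the first half and $z_t=-a$ in the second. Let $z_t=0$ elsewhere.

All partial sums of $z$ are nonnegative, and the backlog is at most $aN\le B$. The path length is at most $4aK\le BK^2/T\le P$. Each such block costs $-aN/(2r)=-B/(32r)$. ∎

### 2.2 Theorem 2

*Let $1\le B,P\le T$, and write $\Gamma=\Gamma(B,P)$.*

*(a) For every algorithm, there are a fixed instance as above and a comparator with $\beta(z)\le B$ and $P(z)\le P$ such that*

$$\boxed{\mathbb E[R(z)+V(T)]\ge\max\big\{\sqrt{PT/12},\ \Gamma/512\big\}}\tag{14}$$

*(b) Fix $\gamma>0$ and $C_0>0$. Suppose that an algorithm has $\mathbb E[R(0)+V(T)]\le C_0\sqrt T$ on all these instances, where $0$ is the constant comparator. If $B\le T^{1-2\gamma}$, $\Gamma\ge T^{1/2+\gamma}$ and $T$ is large in terms of $\gamma$ and $C_0$, then some instance and comparator as in (a) give*

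$$\boxed{\mathbb E[R(z)+V(T)]\ge\Gamma\sqrt{\gamma\ln T}\,/\,2000}\tag{15}$$

Proof:

(a) In Lemma 7, take $r=\lceil\sqrt{2K}\rceil\le2\sqrt K$. Since $\mathbb EZ_K^2\le K$, the walk is stopped with probability at most $K/r^2\le1/2$. So $\mathbb EK^+\ge K/4$, and

$$\mathbb E[R(z)+V(T)]\ge\frac{BK}{128r}\ge\frac{\Gamma}{512}.$$

Some realisation attains at least this average.

The other term is the standard bound of [10]. Set $b_t=-1$, so that all of $C$ is feasible. Use $K'=\lceil P/2\rceil$ blocks of $N'=\lfloor T/K'\rfloor$ independent uniform signs $c_t$, with zero costs afterwards. The best constant in each block gives a comparator of path length at most $P$. By Khintchine's inequality, the expected regret is at least $K'\sqrt{N'/3}\ge\sqrt{PT/12}$.

(b) Take $r=\lceil\sqrt{6K/(\gamma\ln T)}\rceil$. Since $K\ge T^\gamma/4$, for large $T$ we have

$$2\le r\le K/2,\qquad r\le5\sqrt{K/(\gamma\ln T)}.$$

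Let $\mathcal E$ be the event $|Z_K|<r$. Each step multiplies the mean of $\cos(\pi Z_k/(2r))$ by $\cos(\pi/(2r))$, and this function vanishes at $\pm r$. Using $\cos u\ge e^{-u^2}$ on $[0,\pi/4]$,

$$\Pr(\mathcal E)\ge\cos^K\!\big(\pi/(2r)\big)\ge e^{-3K/r^2}\ge T^{-\gamma/2}.$$

For each realisation of the walk, let $X$ be the mean of $\sum_tc_tx_t+V(T)$ over the algorithm's randomness. By hypothesis, $C_0\sqrt T-X\ge0$. By Lemma 7, this quantity has mean at most $C_0\sqrt T$. So some realisation in $\mathcal E$ has $X\ge-C_0T^{1/2+\gamma/2}$.

On $\mathcal E$ we have $K^+\ge(K-r)/2\ge K/4$. For that realisation,

$$\mathbb E[R(z)+V(T)]\ge\frac{BK}{128r}-C_0T^{1/2+\gamma/2}\ge\frac{\Gamma\sqrt{\gamma\ln T}}{1280}-C_0\Gamma\,T^{-\gamma/2}.$$

This gives (15) for large $T$. ∎

### 2.3 Remark

On a fixed network, (13) and (14) match up to constants. At $P=1$ we have $\Gamma=B^{3/4}T^{1/4}$. So regret plus violation can be $O(\sqrt T)$ exactly when $B=O(T^{1/3})$.

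In the range of Theorem 2(b), $B\log^2T=O(\Gamma)$, so (12) matches (14) and (15) up to constants. There, adapting to an unknown comparator multiplies the term $\Gamma$ by exactly $\Theta(\sqrt{\log T})$.
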